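# The Limits of Allocation by Location in Bin Packing with Geometric Constraints

Claude

*Autonomous unpublished manuscript*

Points in the plane carry $s$-dimensional weights and must be packed into unit bins, each fitting in a translate of a convex figure $G$. We study deterministic heuristics that divide the points into classes by location alone and then pack each class in any way that leaves no two of its bins mergeable. For unit squares, Chandra, Hirschberg and Wong gave such a heuristic and placed its worst-case ratio between $s+2.75$ and $s+2.8$. We show that this upper bound is false for every $s\ge2$. The exact ratio is $15/4$ for $s=1$, $11/2$ for $s=2$, and $s+8$ for $s\ge8$. We then identify a geometric constant $\kappa(G)$ such that, for $s\ge\kappa(G)$, the best ratio of any heuristic of this kind is exactly $s+\kappa(G)$, or $\kappa(G)$ if the classes are packed optimally. The constant is at least 4, with equality precisely for parallelograms and centrally symmetric hexagons. It is at least 6 for smooth, strictly convex figures, and it equals 6 for the circle.

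---

WHEN terminal stations are assigned to processors, the stations sharing a processor should be close together and should not overload it. Chandra, Hirschberg and Wong [3] modeled this as follows. Let $G$ be a compact convex set in the plane with nonempty interior. A *$G$-figure* is a translate of $G$, and a set is *coverable* if it lies in a $G$-figure. We are given finitely many points, not necessarily at distinct locations, with weights in $(0,1)^s$. A *bin* is a coverable set of these points whose total weight is at most 1 in each component. We seek a partition into the fewest bins.

The heuristics of [3] first allocate the points to figures without looking at the weights, and then pack each figure separately. For unit squares, the worst-case ratio of their sweep heuristic is stated there to lie between $s+2.75$ and $s+2.8$. That paper closes by suggesting that progress should come from better allocation rather than better packing. We ask how much better allocation by location can become.

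We begin with the sweep itself, whose ratio turns out to be as follows.

| Number of components | Worst-case ratio |
|---|---|
| $s=1$ | $15/4$ |
| $s=2$ | $11/2$ |
| $3\le s\le7$ | between $\max\{2+5s/3,\,2s\}$ and $2+7s/4$ |
| $s\ge8$ | $s+8$ |

The first line closes the gap left in [3]. The others refute the upper bound in its Theorem 3.

We next consider all deterministic allocation rules that ignore the weights, with no limit on running time. The *order* of a partition of the plane is the largest number of its parts met by one $G$-figure. Let $\kappa(G)$ be the least order of a partition into coverable sets. We show that every rule has ratio at least $s+\min\{s,\kappa(G)\}$, and at least $\min\{s,\kappa(G)\}$ even with optimal packing. Both bounds are attained when $s\ge\kappa(G)$. We then find all figures with the smallest possible value, $\kappa(G)=4$, and prove that the value for the circle is 6.

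Several earlier results are close to ours. For $s=1$, Berman, Karpinski and Lingas [2] turn an $r$-approximate cover into an $(r+1.357)$-approximate packing. With the scheme of Hochbaum and Maass [9], this gives $2.357+\epsilon$ for squares and circles. That algorithm uses the weights to form its groups, so it lies outside our class. The cost of packing clusters separately has been studied for scalar weights and adversarial clusters [1, 5], whereas here the algorithm chooses the clusters.

Partitions in which each ball meets few parts are known as sparse [10] or secluded [12] partitions. A result of Vander Woude et al. [12, Corollary 1.6] gives $\kappa(G)\ge4$ for centrally symmetric $G$, and we use their area argument as the starting point for the equality case. For the circle, the square grid analyzed by Friederich et al. [6] has order 7.

## 1. THE HEURISTICS

An *allocation rule* $A$ maps each finite list of locations to a partition of the points into coverable *classes*. A packing of a class is *irreducible* if any two of its bins together exceed 1 in some component. This is the packing rule (iii′) of [3].

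Write $\theta$ for the minimum number of bins for the whole instance, and $H$ for the number of nonempty bins the heuristic uses. Let $\tau_s(A)$ be the least upper bound of $H/\theta$ over all instances and all irreducible packings of the classes. Let $\tau_s^*(A)$ be the corresponding bound when each class is packed optimally.

For the axis-parallel unit square, the *sweep rule* $S$ of [3] works as follows.

(i) Take the highest uncovered point $(x,y)$, choosing the leftmost in case of a tie. Call it a *pivot*.

(ii) Place the left square $[x-1,x]\times[y-1,y]$ and then the right square $[x,x+1]\times[y-1,y]$. The part of each square not covered earlier is a *resultant figure*, and the points in it form a class.

(iii) Repeat until every point is covered.

Our examples will use zero weight components for convenience. Every bin we exhibit has all components strictly below 1. Adding a small enough positive number to every component of every point therefore gives a legal instance with the same properties. We write $e_j$ for the $j$th unit vector.

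## 2. ANALYSIS OF THE SWEEP HEURISTIC

Lemmas 1, 2 and 4 hold for any figure and any rule. The first refines the bound $s+1$ of Garey and Graham [8]. It can be viewed as a fractional analogue of the Ramsey theorem for matchings [4].

LEMMA 1. *Suppose a class of total weight $(w_1,\dots,w_s)$ has an irreducible packing with $m\ge2$ bins. Then there are an index $j$ and a multiple $\nu$ of $1/2$ such that*
$$\nu<w_j\qquad\text{and}\qquad m\le\nu+\sum_i w_i. \tag{1}$$

*Proof.* Write the weights of the bins as the rows of a matrix. Multiply it by a number $\lambda<1$ so close to 1 that any two rows still sum to more than 1 in some column.

Given $t\in(0,1/2)$, round an entry $x$ to 0 if $x<t$, to 1 if $x>1-t$, and to $1/2$ otherwise. For uniformly random $t$ the expected result is $x$. So in each column $i$ we can fix $t$ such that the rounded column sum satisfies $\nu_i\le\lambda w_i<w_i$. Two entries of a column with sum above 1 have rounded sum at least 1.

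Let $\nu=\nu_j$ be the largest rounded column sum. If some rounded row is zero, every other row contains a 1. Then $\sum_i\nu_i\ge m-1$ and $\nu\ge1$.

Otherwise each row sums to at least 1, except for some number $r$ of rows whose only nonzero entry is a single $1/2$. These entries must all lie in one column. Then $\sum_i\nu_i\ge m-r/2$ and $\nu\ge r/2$. In both cases (1) follows. ∎

LEMMA 2. *If each $G$-figure meets at most $k$ classes, then $H\le(s+k)\theta$ for irreducible packings, and $H\le k\theta$ for optimal packings of the classes.*

*Proof.* Fix an optimal solution, and let $d_C$ of its bins meet the class $C$. Then $\sum_C d_C\le k\theta$, and $C$ can be packed in $d_C$ bins. This proves the second claim. Each component $w_i(C)$ is at most $d_C$. By Lemma 1, an irreducible packing of $C$ has at most $d_C+\sum_iw_i(C)$ bins, and this also holds when it has just one. Summing over $C$ proves the first claim. ∎

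Part (iii) of the next lemma is Lemma 1 of [3].

LEMMA 3. *Under the sweep rule:*

(i) *a unit square contains at most one pivot;*

(ii) *a unit square meets at most 8 resultant figures;*

(iii) *in any solution, a class meets at most 5 bins that contain pivots.*

*Proof.* (i) If two pivots shared a unit square, the squares of the earlier one would cover the later one.

(ii) A left square meeting $[0,1]^2$ has its pivot in $[0,2]^2$. By (i) there are at most four such pivots. The same count applies to right squares.

(iii) Consider the left resultant figure of the pivot $(0,0)$. Suppose another pivot $a$ shares a bin with one of its points. Then $a$ comes later, since otherwise its squares would already have covered that point. Hence $a$ lies in $[-2,1]\times[-2,0]$ but outside $[-1,1]\times[-1,0]$. Four unit squares cover this region. The argument for a right figure is the same. ∎

THEOREM 1. *For every $s$, $\tau_s(S)\le\min\{2+7s/4,\ s+8\}$ and $\tau_s^*(S)\le8$.*

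*Proof.* The bounds $s+8$ and 8 follow from Lemmas 2 and 3(ii).

For the remaining bound, let $P$ be the number of pivots. Call a class $C$ *heavy* if it uses at least two bins. Let $\nu_C$ be the number supplied by Lemma 1, and call the accompanying index the *type* of $C$. There are at most $2P$ classes, so
$$H\le2P+s\theta+\sum_{C\text{ heavy}}(\nu_C-1). \tag{2}$$

Fix an optimal solution. For each $j$, form the bipartite graph joining the heavy classes of type $j$ to the optimal bins they meet. Consider a connected component with $h\ge1$ classes and $b$ bins, in which $f$ edges end at bins without a pivot.

The component has at least $h+b-1$ edges. By Lemma 3(iii) it has at most $5h+f$. Therefore
$$h\ge(b-1-f)/4.$$
All points of its classes lie in its $b$ bins, so $\sum\nu_C<\sum w_j(C)\le b$. Since $\sum\nu_C$ is a multiple of $1/2$, it is at most $b-1/2$. Thus, over this component,
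$$\sum(\nu_C-1)\le b-\frac12-\frac{b-1-f}{4}<\frac{3b+f}{4}.$$

Now sum over all components and all types. The numbers $b$ add up to at most $s\theta$. Each heavy class has only one type, and exactly $\theta-P$ optimal bins have no pivot. By Lemma 3(ii), the numbers $f$ therefore add up to at most $8(\theta-P)$. From (2),
$$H\le2P+s\theta+\tfrac34s\theta+2(\theta-P)=(2+7s/4)\,\theta.\qquad∎$$

We give two constructions for lower bounds. The first makes different classes waste different components.

LEMMA 4. *Let $1\le k\le s$ and $n\ge1$. Suppose that $c$ $G$-figures cover all the points, and that one $G$-figure $Q$ contains at least $4sn$ points from each of $k$ classes.*

(i) *For suitable weights, $\theta\le n+c$ and some irreducible packings of the classes give $H\ge(s+k)n$.*

(ii) *For suitable weights, $\theta\le n+c$ and all packings of the classes give $H\ge kn$.*

*Proof.* (i) Let $\epsilon=1/(5sn)$. Choose the following *large* points in $Q$:

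- for each $j\le k$, $2n$ points of class $j$, each of weight $(1/2-\epsilon)e_j$;
- for each $j>k$, $n$ points of class 1, each of weight $(1-3\epsilon)e_j$.

For each large point, choose a separate *filler* of weight $(2\epsilon,\dots,2\epsilon)$ in the same class. All other points have weight zero.

Pack each large point with its filler, and add the zero-weight points to any bin of their class. Two bins with the same index $j$ cannot be merged, since each exceeds $1/2$ in component $j$. A bin with $j>k$ has $1-\epsilon$ in component $j$, so it cannot be merged with any bin containing a filler. These packings are irreducible and use at least $2kn+(s-k)n$ bins.

On the other hand, the large points fit in $n$ bins. The remaining points weigh at most $4sn\epsilon<1$ in each component altogether, so they fit in $c$ bins.

(ii) For each $j\le k$, give weight $\frac23e_j$ to $n$ points of class $j$ in $Q$. Give all other points weight zero. ∎

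The second construction uses the geometrically scaled fillers of [3, Theorem 2], but runs several chains through the same optimal bins.

Start with $P$ points, no two in a unit square, so that all are pivots. Adding points in the interiors of their resultant figures changes neither the pivots nor the figures. Say that a square *reaches* a resultant figure if it contains an interior point of it. For each pivot, choose a unit square that contains the pivot and reaches its right figure.

A *$q$-chain* consists of distinct chosen squares $Q_0,\dots,Q_{qn}$ and distinct resultant figures $F_1,\dots,F_n$, where each of $Q_{q(i-1)},\dots,Q_{qi}$ reaches $F_i$.

LEMMA 5. *Suppose that for each $j\le s$ we have a family of $q$-chains, no two of which share a square. Suppose also that the figures in all these chains are distinct, and that there are $h$ of them. Then $\tau_s(S)\ge2+(2q-1)h/P$.*

*Proof.* We assign every point to a chosen square containing it. Each square receives its pivot and one point in that pivot's right figure, both of weight zero.

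Let $\epsilon_i=(4q)^{-i-1}$. For a chain in family $j$, place in $F_i$:

- two points of weight $(1/2-\epsilon_i)e_j$ in each of $Q_{q(i-1)+1},\dots,Q_{qi}$;
- $2q$ fillers of weight $2\epsilon_ie_j$ in $Q_{q(i-1)}$.

Pairing each point of the first kind with a filler packs $F_i$ irreducibly in $2q$ bins. Every other figure needs one bin, so $H=2P+(2q-1)h$.

A square receives weight in component $j$ from at most one chain. If it links $F_i$ to $F_{i+1}$, that weight is $1-2\epsilon_i+4q\epsilon_{i+1}=1-\epsilon_i$. Any other square of the chain receives $1-2\epsilon_i$ for some $i$, or $4q\epsilon_1<1$. So each square's points form a bin, and $\theta\le P$. ∎

THEOREM 2. *The sweep rule satisfies:*

(i) *$\tau_s(S)\ge2+7s/4$ for $s\le2$;*

(ii) *$\tau_s(S)\ge2+5s/3$ for $s\le6$;*

(iii) *$\tau_s(S)\ge s+\min\{s,8\}$ and $\tau_s^*(S)\ge\min\{s,8\}$ for every $s$.*

*Proof.* We describe periodic patterns and keep the pivots in $[-L,L]^2$. Deleting the other pivots can only enlarge the remaining resultant figures. Trimming the chains at the boundary loses $O(L)$ figures, while $P$ grows as $L^2$.

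(i) Put pivots at $a_{ik}=(1.1i+1.7k,\ 1.1k)$ for integers $i,k$. The right figure $F_{ik}$ of $a_{ik}$ contains $a_{ik}+(0,1)\times(-1,0)$. Choose
$$Q_{ik}=a_{ik}+\begin{cases}[-0.2,0.8]\times[-0.5,0.5],&i\equiv1,2\pmod4,\\ [-0.8,0.2]\times[-0.5,0.5],&i\equiv3,0\pmod4.\end{cases}$$
Every $Q_{ik}$ reaches $F_{ik}$, $F_{i-1,k}$ and $F_{i-2,k+1}$. It also reaches $F_{i-1,k+1}$ in the first case and $F_{i-3,k+1}$ in the second.

Hence, for $i\equiv0,1\pmod4$, the figure $F_{ik}$ is reached by
$$Q_{i+1,k-1},\quad Q_{i+2,k-1},\quad Q_{i+3,k-1},\quad Q_{ik},\quad Q_{i+1,k}.$$
For fixed $i$ and increasing $k$, these form a 4-chain whose squares have first indices $i,\dots,i+3$. Use the chains with $i\equiv0$ for component 1, and those with $i\equiv1$ for component 2 if $s=2$. Then $h/P\to s/4$, and Lemma 5 applies.

(ii) Put pivots at $a_{ik}=(1.1i,\ 0.55k)$ for $i+k$ even. At each level $k$, exactly one of the columns $i$ and $i+1$ has a pivot. Let $F_{ik}$ be that pivot's resultant figure lying between these two columns. It contains the rectangle
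$$(1.1i+0.1,\ 1.1i+1)\times(0.55k-1,\ 0.55k-0.45). \tag{3}$$
Moreover, no earlier pivot covers any part of $a_{ik}+(-0.1,0.1)\times(-1,0)$.

Choose $Q_{ik}=a_{ik}+[-0.5,0.5]\times[-0.1,0.9]$. This square reaches the eight figures
$$F_{i-1,k+r},\quad F_{i,k+r}\qquad(r=0,1,2,3). \tag{4}$$
For $r=0$ it does so through the narrow strip just described, and for $r>0$ through (3).

Thus $F_{ik}$ is reached by the squares at levels $k-3,\dots,k$ in columns $i$ and $i+1$. Fixing $i$ and the residue of $k$ modulo 3 gives a 3-chain. Fixing only that residue and the parity of $i$ gives a family of chains with no shared square. There are six such families, and no two share a figure. Using $s$ of them gives $h/P\to s/3$, and Lemma 5 applies.

(iii) Fix a finite part of the pattern in (ii) containing the eight figures (4). Put $4sn$ points of $Q_{ik}$ in the interior of each. Apply Lemma 4 to $\min\{s,8\}$ of these classes and let $n\to\infty$. ∎

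Theorems 1 and 2 give the table in the introduction. They also give $\tau_s^*(S)=8$ for $s\ge8$.

The error in [3] is in its inequality (10). That inequality applies the Garey–Graham bound to all heavy figures together, although irreducibility holds only within each figure.

For $s=1$, Section 1 of [3] words the packing rule more weakly, requiring only that each class have at most one bin of weight at most $1/2$. Read literally, that rule has ratio exactly 4. It gives $H\le2P+2\theta\le4\theta$, and it permits an extra bin holding a zero-weight point in every chain figure of Theorem 2(i). This is why we use irreducibility for all $s$.

## 3. GENERALIZATION TO ARBITRARY ALLOCATION RULES

Now let $G$ be any compact convex figure with nonempty interior, and write $\kappa=\kappa(G)$. A sufficiently fine square grid shows that $\kappa$ is finite. We call the parts of a partition of the plane *cells*. They need not be connected or measurable.

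A rule may adapt its classes to the given locations, as the sweep does. We show that for $s\ge\kappa$ this freedom brings no worst-case advantage over a fixed partition.

LEMMA 6. *There is a finite set $X$ such that, whenever $X$ is partitioned into coverable sets, some $G$-figure meets at least $\kappa$ of them.*

*Proof.* Suppose not. Introduce a Boolean variable for each pair of points of the plane, meaning that the two are equivalent. Impose these conditions:

- the relation is an equivalence relation;
- no finite noncoverable set consists of equivalent points;
- no coverable set of $\kappa$ points consists of pairwise inequivalent points.

Each instance of these conditions involves finitely many variables. By our supposition, any finitely many instances can be satisfied together. By the compactness theorem, all can.

Let $C$ be an equivalence class. The compact sets $x-G$, for $x\in C$, have the finite intersection property. They therefore have a common point, so $C$ is coverable. We obtain a partition into coverable cells of order less than $\kappa$, a contradiction. ∎

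THEOREM 3. *Every allocation rule $A$ satisfies*
$$\tau_s(A)\ge s+\min\{s,\kappa\},\qquad\tau_s^*(A)\ge\min\{s,\kappa\}.$$
*If $s\ge\kappa$, a rule given by one fixed partition of the plane attains both bounds.*

*Proof.* Present $A$ with $N$ points at each location of $X$. If the number of classes is unbounded as $N$ grows, then zero weights make both ratios infinite, because $\theta\le|X|$.

Otherwise there are at most $T$ classes for every $N$. Assign each location of $X$ to a class containing at least $N/T$ of the points there. This partitions $X$ into coverable sets. By Lemma 6, one $G$-figure contains at least $N/T$ points from each of $\kappa$ classes. Apply Lemma 4 with
$$k=\min\{s,\kappa\},\qquad c=|X|,\qquad n=\lfloor N/(4sT)\rfloor,$$
and let $N\to\infty$.

Conversely, allocate the points according to a partition of order $\kappa$ into coverable cells. Lemma 2 gives $\tau_s\le s+\kappa$ and $\tau_s^*\le\kappa$. ∎

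## 4. DEPENDENCE ON THE FIGURE

It remains to evaluate $\kappa(G)$. A figure is *smooth* if it has a unique supporting line at each boundary point. The next two theorems are proved in the appendix.

THEOREM 4. *For every $G$, $\kappa(G)\ge4$. Equality holds if and only if $G$ is a parallelogram or a centrally symmetric hexagon.*

THEOREM 5. *If $G$ is smooth and strictly convex, then $\kappa(G)\ge6$.*

For the circle, the tiling by inscribed regular hexagons does not attain this bound, since the disk around one hexagon meets all six neighbors. We obtain order 6 by bending the sides alternately outward and inward.

THEOREM 6. *For the closed unit disk $D$, $\kappa(D)=6$.*

*Proof.* By Theorem 5, it suffices to construct a partition of order at most 6. Let $d_k=\sqrt3\,(\cos(k\pi/3),\sin(k\pi/3))$, and let $\Lambda$ be the lattice generated by $d_0$ and $d_1$. The disks $D+\lambda$, for $\lambda\in\Lambda$, cover the plane. Two of them meet only when their centers differ by some $d_k$. Three meet only in a single common boundary point, and no four meet.

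Define cells $C_\lambda\subseteq D+\lambda$ as follows.

- A point in just one disk goes to that disk's cell.
- If a point is in exactly two disks, write their centers as $\lambda$ and $\lambda+d_k$ with $k\in\{0,2,4\}$. The point goes to $C_\lambda$.
- If a point is in three disks, exactly one pair of their centers has the form $\lambda,\lambda+d_0$. The point goes to $C_\lambda$.

This partition is invariant under $\Lambda$. The cells $C_{d_0},C_{d_2},C_{d_4}$ miss the interior of $D$, and $C_{d_0}$ misses $D$ entirely.

Suppose $D+t$ meets seven or more cells. Their centers are pairwise within distance 4. Give the lattice point $ad_0+bd_1$ the coordinates $(a,b,-a-b)$. Its length is at least $3/2$ times the absolute value of each coordinate. So each coordinate of our centers ranges over at most three consecutive integers.

After subtracting the three minima, the centers become triples in $\{0,1,2\}^3$ with a common sum. There are at most six such triples unless the sum is 3. In that case there are seven, namely $(1,1,1)$ and the permutations of $(0,1,2)$. The centers are therefore a lattice point and its six nearest neighbors. Translating, we may assume that $D+t$ meets $C_{d_0}$, $C_{d_2}$ and $C_{d_4}$.

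Then $t\ne0$, and the direction of $t$ is within $60^\circ$ of $-d_k$ for some even $k$. Rotate so that this $d_k$ is $(\sqrt3,0)$. Let $p\in C_{d_k}$, so that $|p|\ge1$ and $|p-d_k|\le1$.

If $|\arg p|\le30^\circ$, then $p\cdot t\le0$, and $|p-t|^2\ge1+|t|^2>1$.

If $\arg p>30^\circ$, put $v=(\sqrt3/2,1/2)$. The ray through $v$ cuts $D+d_k$ in the chord from $v$ to $2v$. The point $p$ lies strictly on the side of the smaller circular segment, so it projects into the interior of this chord. Hence $p\cdot v>1$. Since $t\cdot v\le0$, we again get $|p-t|>1$. The case $\arg p<-30^\circ$ is symmetric.

Thus $D+t$ misses $C_{d_k}$, a contradiction. ∎

Combining these results with Theorem 3 gives the following.

(1) For squares and $s\ge4$, the half-open unit grid is an optimal allocation rule. Its ratio is $s+4$, or 4 with optimal packing.

(2) For circles and $s\ge6$, the partition of Theorem 6 is an optimal allocation rule. Its ratio is $s+6$, or 6 with optimal packing.

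(3) For $s\ge3$, no allocation rule has $\tau_s\le s+2.8$, whatever the figure. The bound stated in [3] cannot be restored by replacing the sweep with another rule.

## 5. CONCLUDING REMARKS

Once there are at least $\kappa(G)$ weight components, the best allocation by location is a fixed partition of the plane. Any further gain in the worst case, beyond packing the classes optimally, requires leaving this class of heuristics.

We have not determined the best rule when $s<\kappa(G)$, which includes the scalar case. For $3\le s\le7$, our bounds on the sweep differ by at most $1/2$ but do not coincide. We also do not know whether any convex figure has $\kappa(G)=5$ or $\kappa(G)>6$.

## APPENDIX

Given a partition of finite order into coverable cells, choose for each cell a $G$-figure containing it, called its *container*. A set of bounded diameter can be covered by a bounded number of $G$-figures. It therefore meets only boundedly many cells and containers, wherever it lies. Note also that an open set meets a cell whenever it meets the cell's closure.

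**THEOREM 4.**

*Proof.* We use two classical results.

- The Brunn–Minkowski inequality [7]: if $Y,Y'$ are nonempty bounded measurable plane sets with measurable sum, then $|Y+Y'|^{1/2}\ge|Y|^{1/2}+|Y'|^{1/2}$, where $|\cdot|$ denotes area.
- A convex figure tiles the plane by translations exactly when it is a parallelogram or a centrally symmetric hexagon, and it then has a lattice tiling (see [11]).

*Lower bound.* Consider a partition of order $k$, and let $g=|G|$. Let $C_1,\dots,C_N$ be the closures of the cells meeting a square of side $L$. Their areas satisfy $a_i\le g$ and $\sum a_i\ge L^2$.

A point $t$ lies in $C_i-\operatorname{int}G$ exactly when $\operatorname{int}G+t$ meets $C_i$. So no point lies in more than $k$ of these sets. All of them lie in a square of side $L+O(1)$. Therefore
$$kL^2+O(L)\ \ge\ \sum_i(\sqrt{a_i}+\sqrt g)^2\ \ge\ \sum_i(3a_i+g)\ \ge\ 3L^2+Ng. \tag{5}$$
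Since $Ng\ge L^2$, we get $k\ge4$.

*Necessity.* If $k=4$, then (5) gives $Ng\le L^2+O(L)$. Let $\rho(x)\ge1$ count the containers that contain $x$. Applying this estimate to a square larger by a constant shows that the integral of $\rho-1$ over a square of side $L$ is $O(L)$.

Take $L=n^3$ and divide the square into $n^4$ squares of side $n$. On one of them the integral is $O(1/n)$. Translate the family of containers so that this square is centered at the origin.

The number of containers meeting any fixed bounded set is bounded independently of $n$. By a diagonal argument, a subsequence of the translated families converges locally to a family of $G$-figures. This family covers the plane. Its members have disjoint interiors, since the overlap areas tend to zero. So $G$ tiles by translations.

*Sufficiency.* Let $G=-G$ be a polygon that tiles with a lattice $\Lambda$. Choose a vector $u$ parallel to none of its sides. Put $x$ in the cell $C_\lambda$ if $x+\delta u\in\operatorname{int}G+\lambda$ for all small $\delta>0$. This defines a partition with $C_\lambda\subseteq G+\lambda$.

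If $G+t$ meets $C_\lambda$, then $t+\delta u\in\operatorname{int}(2G)+\lambda$ for all small $\delta>0$. The sets $\operatorname{int}(2G)+\lambda$ are disjoint as $\lambda$ runs over a coset of $2\Lambda$. There are four cosets, so the order is at most 4. ∎

**THEOREM 5.**

*Proof.* Scale $G$ to have diameter 1, and suppose a partition has order at most 5. We shall define a graph on the cells that is too sparse to exist.

Merge cells with the same container. Then discard every cell that misses the interior of its container. The union of the container boundaries is nowhere dense, so the closures of the remaining cells still cover the plane. Below, "closure" means one of these sets. The interior of a $G$-figure meets at most five closures.

*Step 1: no point lies in four closures.* Suppose the origin does. The set $K=G-G$ is centrally symmetric and strictly convex, and it contains the four containers.

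Each such container $G'$ meets $\partial K$ in at most one point. Indeed, let $x\in G'\cap\partial K$, and let $\phi$ be a nonzero linear function maximized over $K$ at $x$. Then on $G'$ the function $\phi$ is minimized at 0 and maximized at $x$. Smoothness determines $\phi$ up to a positive factor, and strict convexity then determines $x$.

Choose four distinct points of $\partial K$ that include all these contact points. They divide $\partial K$ into four closed arcs. We claim that one of the arcs is not coverable.

Otherwise, the difference of any two points on the same arc lies in $K$. Let $x$ be a division point. Since $2x\notin K$, the point $-x$ lies on neither arc ending at $x$. So an arc containing $-x$ shares an endpoint $y$ with an arc ending at $x$. Then $y-x$ and $y+x$ lie in $K$, while their midpoint $y$ lies on $\partial K$. This contradicts strict convexity and proves the claim.

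A limit of coverable compact sets is coverable. We can therefore shorten the noncoverable arc slightly at both ends, and then shrink it slightly toward the origin. The result is a noncoverable arc $J\subset\operatorname{int}K$ that misses the four containers.

Finitely many closures cover $J$, and none contains it. Since $J$ is connected, some $p\in J$ lies in two closures, both different from the original four. As $\operatorname{int}K=\operatorname{int}G-\operatorname{int}G$, the interior of some $G$-figure contains both 0 and $p$. It meets six closures, a contradiction.

*Step 2: an upper bound on adjacencies.* Let $Z$ be the set of points lying on the boundaries of two containers. Distinct translates of a strictly convex figure share at most two boundary points, so $Z$ is locally finite. Call two cells *neighbors* if their closures share a point outside $Z$. Fix such a *witness* for each neighboring pair. It lies in both containers, and in the interior of at least one.

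Suppose a cell has $i$ neighbors whose witnesses are interior to its container, and $e$ whose witnesses are on the boundary. Choose a direction that is not tangent to the container at any boundary witness. A small shift in this direction or its opposite brings at least $e/2$ boundary witnesses into the interior. It also keeps there the $i$ interior witnesses and a point of the cell itself. Hence
$$1+i+e/2\le5.$$
Each neighboring pair contributes at least $3/2$ to the sum of $i+e/2$ over its two cells. Consequently,
$$\text{any }V\text{ cells contain at most }8V/3\text{ neighboring pairs.} \tag{6}$$

*Step 3: a surface made of neighbors.* Let $Q=[-L,L]^2$, where $L$ is large and $\partial Q$ avoids $Z$. Each point $x$ has an open neighborhood $U_x$ meeting only those closures that contain $x$. Around each $z\in Z\cap Q$, choose a small closed square inside $U_z\cap\operatorname{int}Q$, with these squares disjoint.

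Triangulate $Q$ so that the small squares are unions of faces. By compactness, we can make the triangulation fine enough that every other face lies in some $U_x$ with $x\notin Z$. Label each vertex by a cell whose closure contains it.

We work with simplicial chains modulo 2. Let $\sigma$ be the sum of the label triples of all faces with three distinct labels. This passage to labels commutes with taking boundaries.

Every triple in $\sigma$ consists of mutual neighbors. This is immediate for faces outside the small squares. By Step 1, a small square has at most three labels, so its total contribution is zero or a single triple. In the latter case, each of the three pairs labels an edge on the square's boundary. That edge also belongs to an outside face, so the pair are neighbors.

The boundary $\partial\sigma$ is the image of $\partial Q$ and involves only $O(L)$ cells. Add a new vertex $\infty$ and join it to each edge of $\partial\sigma$. Together with $\sigma$, these triples form a 2-cycle $\hat\sigma$, that is, a set of triples in which every pair occurs an even number of times.

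Draw each cell as one of its points, and draw pairs and triples of cells as segments and triangles. Every vertex of the triangulation is within distance 1 of the point representing its label. So the image of $\partial Q$ avoids $Q'=(-L+1,L-1)^2$ and winds once around it. Any $y\in Q'$ on none of the segments therefore lies in an odd number of triangles of $\sigma$.

Fix such a $y$, and split $\hat\sigma$ into minimal nonempty 2-cycles with no triple in common. One of them, $\mu$, has an odd number of drawn triangles containing $y$. The boundary of the part of $\mu$ not using $\infty$ consists of edges of $\partial\sigma$, so it avoids $Q'$. The parity is thus odd at every point of $Q'$ off the segments.

Hence the drawn triangles of $\mu$ cover almost all of $Q'$. Each has diameter at most 2. If $\mu$ involves $V$ cells, then
$$V\ge(2L-2)^2/(4\pi). \tag{7}$$

*Step 4: counting edges.* Let $\mu$ have $V'\ge V$ vertices, $E$ edges and $F$ triples, including those that use $\infty$. Every edge lies in at least two triples, so $3F\ge2E$.

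By minimality, the graph of $\mu$ is connected, and the boundary map on its triples has a one-dimensional kernel. The image lies in the cycle space of the graph, so
$$F-1\le E-V'+1.$$
These two inequalities give $E\ge3V'-6$.

Only $O(L)$ edges use $\infty$. Our $V$ cells therefore contain at least $3V-O(L)$ neighboring pairs. By (7), this contradicts (6) for large $L$. ∎
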